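# Optimal Query Exponents for Quantum Policy Gradient with Random-Length Episodes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study quantum policy gradient methods when episodes have random length. For discounted Markov decision processes (MDPs), Xu and Aggarwal obtain $\tilde O(\epsilon^{-3/2})$ queries by cutting every trajectory at one fixed length. We ask how far such a speedup extends if the episode length has only a bounded $p$-th moment, $p\ge1$. Returns lie in $[0,1]$, and the score is bounded and Lipschitz.

In fixed dimension, estimating the policy gradient to accuracy $\epsilon$ takes $\tilde\Theta(\epsilon^{-\max\{1,2/(2p-1)\}})$ queries. If the objective is gradient dominated on its initial superlevel set, then $\tilde O(\epsilon^{-\max\{1,3/(2p-1)\}})$ queries optimize it to within $\epsilon$ of its error floor. We match this exponent to within any $\delta>0$ by a lower bound in dimension $O(\delta^{-2})$. For this class, the exponent $3/2$ is therefore attainable in every fixed dimension exactly when $p\ge3/2$. At $p=1$, classical algorithms attain both optimal exponents.

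## 1 Introduction

Many reinforcement learning tasks end at a random time, when a goal is reached or a game is decided. A classical policy gradient method runs each episode to its end and pays the expected length. A quantum method runs episodes in superposition, so a direct implementation pays for the longest branch.

Xu and Aggarwal (2025) identify random trajectory lengths as a central obstacle to a quantum natural policy gradient. They replace them by deterministic truncation and obtain $\tilde O(\epsilon^{-3/2})$ queries, against the classical $\tilde O(\epsilon^{-2})$. Truncation is cheap in their setting because discounting makes the bias decay exponentially. We determine what any quantum algorithm can achieve when it decays more slowly.

### 1.1 Challenges and Contributions

The exponents have a short informal explanation. Episodes of length $t$ can have probability $t^{-p}$, and their actions locate the policy parameter to within $t^{-1/2}$. They can therefore contribute a slope of $t^{1/2-p}$, which matters until $t\approx\epsilon^{-2/(2p-1)}$. Following one such episode costs $t$ queries, even quantumly. An ascent path of unit length crosses $\sqrt t$ regions of width $t^{-1/2}$, which suggests a total cost of $t^{3/2}$.

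To attain this cost, an algorithm must avoid paying for long episodes on branches that have already ended. To prove it necessary, we must force a new long episode in each region. This is difficult because the objective is smooth, so its coarse shape is visible from short episodes and may offer shortcuts. We remove the shortcuts with a nested landscape, in which each coarse move is revealed only after a complete finer landscape has been climbed.

### 1.2 Contributions

The table gives the optimal exponent of $1/\epsilon$ for returns in $[0,1]$ and bounded Lipschitz scores.

| Task | General $p$ | $p=1$ | $p=3/2$ | $p\ge2$ |
|---|---|---|---|---|
| Value estimation | $1$ | $1$ | $1$ | $1$ |
| Gradient estimation | $\max\{1,\frac2{2p-1}\}$ | $2$ | $1$ | $1$ |
| Gradient-dominated optimization | $\max\{1,\frac3{2p-1}\}$ | $3$ | $3/2$ | $1$ |

- We attain every entry up to logarithms and a factor $\sqrt d$, where $d$ is the number of parameters (Theorems 1 and 2).
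- We prove that the first two rows are tight already for $d=1$ (Theorem 3). With only a bounded mean length, values keep their quadratic speedup, while gradients and natural gradients lose it.
- Our main result is that the last row is tight as a supremum over fixed dimensions (Theorem 4). It holds for all quantum algorithms with access to arbitrary states.

Gradient domination follows from the assumptions of Xu and Aggarwal but is weaker than them. We do not claim the optimization lower bound under their compatible approximation assumption.

### 1.3 Related Work and Preliminaries

**Quantum Mean Estimation:** We use the following result.

**Lemma 1** (Cornelissen et al., 2022, Theorem 3.5; see Sidford and Zhang, 2023, Lemma 1). *Suppose a unitary prepares a finitely supported random vector $Y\in\mathbb R^d$, possibly with garbage, and $\mathbb E\|Y\|^2\le1$. For $\zeta\in(0,1]$, one can estimate $\mathbb EY$ to Euclidean error $\zeta$, with probability $1-\nu$, using $\tilde O(\sqrt d\log(1/\nu)/\zeta)$ calls to the unitary and its inverse.*

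Combining Lemma 1 with a single truncation gives the gradient bound $\tilde O(\epsilon^{-(2p+1)/(2p-1)})$. A direct use of quantum multilevel Monte Carlo (An et al., 2021) reaches $\tilde O(1/\epsilon)$ only for $p\ge3$. Luo et al. (2026) study heavy tails in gradient noise, whereas ours also affect the cost of a sample.

**Variable-Time Algorithms:** Our estimator uses variable-time amplitude amplification (Ambainis, 2012), with a tripling schedule as in Ambainis et al. (2023). Hamoudi and Magniez (2019) give a variable-time mean estimator, and Belovs et al. (2024) charge subroutines by their average cost. In view of this work, we regard the first row of the table as essentially known. We track gradients through their differences (Fang et al., 2018), arranged in a tree as in Arora et al. (2023).

**Quantum and Classical Policy Gradient:** Jerbi et al. (2023) and Xu and Aggarwal (2025) treat fixed or discounted horizons. Ribera Borrell et al. (2025) derive classical gradient formulas for random horizons. Under discounting, classical variance reduction attains $\tilde O(\epsilon^{-2})$ (Fatkhullin et al., 2023; Cesani et al., 2026).

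**Lower Bounds:** Masiha et al. (2024) prove a classical $\Omega(\epsilon^{-3})$ bound under gradient domination for an abstract stochastic gradient oracle. The quantum bounds of Zhang and Li (2023) for stationary points use dimension growing with $1/\epsilon$. Our instances are MDPs with a fixed number of parameters. We draw on hidden-path landscapes (Vavasis, 1993), the sequential hybrid argument (Garg et al., 2021), and extrapolation of Bernstein polynomials (Butzer, 1953). The link between smoothness and stopping-time tails comes from Bernoulli factories (Holtz et al., 2011).

## 2 Formulation

### 2.1 MDP Formulation

An MDP has finite state and action sets, a kernel $P$, an initial distribution $\rho$, a known reward $r$, and an absorbing terminal state $\bot$. An episode has length $T=\min\{t:s_t=\bot\}$ and return $R=\sum_{t<T}r(s_t,a_t)$, which we assume lies in $[0,1]$.

For a known family of positive policies $\pi_\theta$, $\theta\in\mathbb R^d$, let $J(\theta)=\mathbb E_\theta R$. Throughout, we assume that for known $p,H\ge1$,
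$$\mathbb E_\theta T^p\le H^p\qquad\text{for all }\theta.\tag{1}$$

Discounting is a special case. After each pair $(s,a)$, move with probability $1-\gamma$ to a state that pays $r(s,a)$ and terminates, and pay nothing elsewhere. Then $J$ is $1-\gamma$ times the discounted value, and (1) holds for every $p$ with a suitable $H$.

### 2.2 Quantum Access to an MDP

We use the oracles of Xu and Aggarwal:
$$\mathcal U_P|s,a\rangle|0\rangle=|s,a\rangle\sum_{s'}\sqrt{P(s'|s,a)}\,|s'\rangle,\qquad \mathcal U_\rho|0\rangle=\sum_s\sqrt{\rho(s)}\,|s\rangle.$$
We count calls to these oracles, including inverse and controlled calls. All other computation is free. An algorithm must work for every unitary extension of these maps. Our asymptotic notation hides dependence on $p$, $H$ and the constants $G,B,\kappa$ below, and $\tilde O$ also hides logarithms.

## 3 Proposed Algorithm

For the upper bounds we may assume $p\le2$, since (1) remains true when $p$ decreases. Set
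$$t_0=0,\qquad t_j=\lceil H9^{j/p}\rceil\ \ (j\ge1),\qquad E_j=\{t_j<T\le t_{j+1}\}.$$
We call $E_j$ the $j$-th *band*. Markov's inequality gives $\Pr(T>t_j)\le9^{-j}$.

Let $\Psi_\theta=\sum_{t<T}\nabla\log\pi_\theta(a_t|s_t)$. For two parameters $\theta,\theta'$, define
$$\mathcal L=\sum_{t<T}\log\frac{\pi_{\theta'}(a_t|s_t)}{\pi_\theta(a_t|s_t)},\qquad Z=\Psi_{\theta'}-\Psi_\theta+\tanh(\mathcal L/2)\,(\Psi_{\theta'}+\Psi_\theta).$$
We estimate gradients through $R\Psi_\theta$ and gradient differences through $RZ$. For the latter, a fair coin selects $\theta$ or $\theta'$ for the whole episode. We write $\mathbb E_{\rm mix}$ for this law.

The inner loop estimates each band separately, amplifying the episodes that are still running. The outer loop is normalized gradient ascent.

**Algorithm 1: Variable-Time Quantum Policy Gradient**

*Input:* $\theta_0$, accuracy $\eta$, step length $h$, iteration count $K$, failure probability $\nu$.

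Every estimate uses accuracy $\eta/(2+\log_2K)$ and failure probability $\nu/K$. For $k=0,\dots,K-1$:

1. If $k=0$, let $\hat g_0$ estimate $\nabla J(\theta_0)$.
2. If $k>0$, let $k^-$ be $k$ minus the largest power of two dividing $k$. Let $\hat g_k$ be $\hat g_{k^-}$ plus an estimate of $\nabla J(\theta_k)-\nabla J(\theta_{k^-})$.
3. If $\|\hat g_k\|\le4\eta$, return $\theta_k$. Otherwise set $\theta_{k+1}=\theta_k+h\hat g_k/\|\hat g_k\|$.

*Output:* $\theta_K$, if the loop has not returned.

## 4 Global Convergence Analysis

### 4.1 Outer Loop Analysis

**Assumption 1.** For constants $G,B\ge1$, every score $\nabla\log\pi_\theta(a|s)$ has norm at most $G$ and is $B$-Lipschitz in $\theta$.

**Assumption 2** (gradient domination). For a benchmark $J^\star\le1$, an error floor $\Delta\ge0$ and a constant $\kappa\ge1$,
$$J^\star-J(\theta)\le\Delta+\kappa\|\nabla J(\theta)\|\qquad\text{whenever }J(\theta)\ge J(\theta_0).$$

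In the discounted setting, the performance difference lemma and Cauchy–Schwarz derive Assumption 2 from the assumptions of Xu and Aggarwal (see Fatkhullin et al., 2023). In their notation, $\Delta=(1-\gamma)\sqrt{2\epsilon_{\rm bias}}$ and $\kappa=\max\{1,G/\mu_F\}$. The factor 2 comes from the $1/2$ in their definition of the approximation error.

Some restriction on $\theta$ is needed for the problem to be nontrivial. Gradient descent on a bounded smooth function reaches points with no greater value and arbitrarily small gradient. If the inequality held on all of $\mathbb R^d$, every parameter would already have gap at most $\Delta$.

**Lemma 2.** *Under Assumption 1:*

*(a) $\nabla J(\theta)=\mathbb E_\theta[R\Psi_\theta]$ and $\nabla J(\theta')-\nabla J(\theta)=\mathbb E_{\rm mix}[RZ]$. The gradient is $\Lambda$-Lipschitz, where $\Lambda=(4B+2G^2)H$.*

*(b) For $X=R$, $R\Psi_\theta$ and $RZ$, we have $\mathbb E[\|X\|^2\mathbf 1_{E_j}]\le9^{-j}\sigma_j^2$, where respectively*
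$$\sigma_j=1,\qquad \sigma_j=O\big(\sqrt{(j+1)t_{j+1}}\big),\qquad \sigma_j=O\big((j+1)t_{j+1}\|\theta'-\theta\|\big).$$

The proof is in Appendix A.

**Lemma 3.** *Under Assumptions 1 and 2, let $\epsilon\in(0,1/2)$, $\eta=\epsilon/(5\kappa)$, $h=\eta/\Lambda$ and $K=\lceil(2\kappa/h)\ln(1/\epsilon)\rceil$. If all estimates succeed, Algorithm 1 returns $\hat\theta$ with $J^\star-J(\hat\theta)\le\Delta+\epsilon$.*

*Proof.* Each $\hat g_k$ is a sum of at most $2+\log_2K$ estimates, so its error is at most $\eta$. Each step therefore raises $J$ by at least
$$h(\|\hat g_k\|-\eta)-\Lambda h^2/2\ge\tfrac58h\|\hat g_k\|\ge\tfrac12h\|\nabla J(\theta_k)\|.$$
Hence Assumption 2 applies to every iterate, and $e_k=J^\star-\Delta-J(\theta_k)$ satisfies $e_{k+1}\le(1-h/(2\kappa))e_k$. This gives $e_K\le\epsilon$. At an early return, $e_k\le5\kappa\eta=\epsilon$. ∎

### 4.2 Inner Loop Analysis

**Lemma 4.** *Let $X\in\mathbb R^d$ be a known function of an episode, drawn from one policy or from the mixture above. Suppose $X$ vanishes outside $E_j$ and $\mathbb E\|X\|^2\le9^{-j}\sigma^2$. Then $\mathbb EX$ can be estimated to error $\eta$, with probability $1-\nu$, using*
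$$\tilde O\big(\sqrt d\,(j+1)^2\,t_{j+1}9^{-j}\sigma/\eta\big)$$
*queries.*

The proof (Appendix B) adds a branch of known probability, which calibrates the unknown amplification factor. Summing over bands gives the following theorem, also proved there.

**Theorem 1.** *Under (1) and Assumption 1, the following quantities can be estimated to error $\epsilon\in(0,1/2)$ with probability $1-\nu$:*

*(a) $J(\theta)$, using $\tilde O(1/\epsilon)$ queries;*

*(b) $\nabla J(\theta)$, using $\tilde O(\sqrt d\,\epsilon^{-\max\{1,2/(2p-1)\}})$ queries;*

*(c) $\nabla J(\theta')-\nabla J(\theta)$, using $\tilde O(\sqrt d\,\|\theta'-\theta\|\,\epsilon^{-\max\{1,3/(2p-1)\}})$ queries.*

### 4.3 Final Result

**Theorem 2.** *Under (1) and Assumptions 1 and 2, Algorithm 1 with the parameters of Lemma 3 returns $\hat\theta$ with $J^\star-J(\hat\theta)\le\Delta+\epsilon$, with probability $1-\nu$. It uses $\tilde O(\sqrt d\,\epsilon^{-\max\{1,3/(2p-1)\}})$ queries.*

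*Proof.* Correctness follows from Lemma 3 and a union bound. At most $K/2^i$ indices have $k-k^-=2^i$. Thus
$$\sum_k\|\theta_k-\theta_{k^-}\|\le hK(1+\log_2K)=\tilde O(1).$$
Apply Theorem 1(b) once and sum Theorem 1(c) over the steps. ∎

For comparison, $\mathbb E\|R\Psi_\theta\|^2\le G^2H$. A classical average thus estimates the gradient with $O(\epsilon^{-2})$ expected transitions, even at $p=1$. Using a fresh median-of-means estimate at each of the $K$ steps gives classical optimization with $\tilde O(\epsilon^{-3})$ expected transitions.

## 5 Lower Bound Analysis

All our instances have actions $a=\pm1$. At each state, the policy is either uniform or *samples a coordinate* $i$, meaning that
$$\pi_\theta(a|s)=\frac{1+am_i}{2},\qquad m_i=\tfrac12\sin\theta_i.$$
The score is $a\cos\theta_i/(2+a\sin\theta_i)$, with derivative $-(1+2a\sin\theta_i)/(2+a\sin\theta_i)^2$. So Assumption 1 holds with $G=B=1$. The only reward is a payment of 1 at a state *win*, which leads to $\bot$.

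### 5.1 Inner Loop Lower Bound

Let independent random *secrets* $y_1,\dots,y_M$ determine a kernel $P_y$, with the rest of the instance fixed. For each state $s$ and index $i$, specify an event "$s$ *hits* $y_i$" that depends only on $y_i$ and has probability at most $\varsigma$.

**Lemma 5.** *Suppose that, for every $i$, the rows of $P_y$ at states hitting none of $y_i,\dots,y_M$ can be computed from $y_1,\dots,y_i$. For a suitable extension of the oracle, the following holds for every algorithm making $q<M$ queries. The joint law of $y$ and the output is within total variation $2q\sqrt{M\varsigma}$ of a law in which the output is independent of $(y_{q+1},\dots,y_M)$, and $y$ has the same marginal.*

**Theorem 3.** *Fix $p\ge1$, $d=G=B=1$ and $H=3$. For small $\epsilon$, estimating $J(\theta)$ to error $\epsilon$ with probability $2/3$ requires $\Omega(1/\epsilon)$ queries. Estimating $\nabla J(\theta)$ requires $\Omega(\epsilon^{-\max\{1,2/(2p-1)\}})$ queries. The latter bound also holds for the natural gradient $J'(\theta)/\mathbb E_\theta\Psi_\theta^2$, even when its denominator is a known number in $[1/4,1/2]$.*

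Both proofs are in Appendix C.

### 5.2 Outer Loop Lower Bound

Fix integers $k,L$, and let $n$ be a sufficiently large even integer. Implied constants may depend on $k$, $L$ and the order of a derivative. Let $S$ be the smooth step that equals 0 on $(-\infty,0]$, equals 1 on $[1,\infty)$, and satisfies $S(x)=(1+e^{1/x-1/(1-x)})^{-1}$ in between.

**One block.** A block is a point $\xi=(\tau,x^0,x^1)\in\mathbb R\times\mathbb R^k\times\mathbb R^k$. Take *keys* $z_1,\dots,z_n$ in the unit ball of $\mathbb R^k$, and write $x_i=x^{i\bmod2}$. The block *hits* $z_i$ if $\|x_i-z_i\|<2/n$. Put
$$\chi_i=S(2-n\|x_i-z_i\|),\qquad \phi_i=e^{-\|x_i-z_i\|^2},$$
with $\chi_0=\phi_0=1$ and $\chi_{n+1}=0$. For $\tau\in[i,i+1]$, $0\le i\le n$, define
$$w=S(4(\tau-i)),\qquad \Gamma=(1-w)\chi_i+w\chi_{i+1}\big(w+(1-w)\phi_i\big).$$
Set $\Gamma=1$ for $\tau\le0$ and $\Gamma=0$ for $\tau\ge n+1$. Finally, let
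$$W(\tau)=\int_0^\tau(1+2x/n)\,S(x+2)\,S(n+2-x)\,dx,\qquad \omega(u)=\int_0^uS(x-4)\,dx,$$
$$U(\xi)=W(\tau)\Gamma-\tau^2/n-\omega(\|x^0\|^2)-\omega(\|x^1\|^2).$$
Write $U=V-Q$, where $Q(\xi)=\tau^2/n+\|x^0\|^2+\|x^1\|^2$.

**Lemma 6.**

*(a) $V$ is smooth, and $|V|\le C_0n$ for an absolute constant $C_0\ge1$. Its derivatives of order $l$ are $O(n^{l+1})$.*

*(b) $U\le n+1/4$. If $\xi$ hits none of $z_i,\dots,z_n$, where $i\ge1$, then $U(\xi)\le i-3/4$, and $U(\xi)$ can be computed without those keys.*

*(c) If $\|\nabla U(\xi)\|\le n^{-40}$, then $|U(\xi)-i|\le1/3$ for some $i\in\{0,\dots,n\}$. If $i<n$, then also $1/n\le\|x_{i+1}-z_{i+1}\|\le4$, and $U$ has nonnegative derivative in the direction that moves $x_{i+1}$ toward $z_{i+1}$.*

Ascent on $U$ thus stalls only near integer heights, where it lacks the next key. We supply that key through a small *hint* term, switched on by climbing another copy of $U$.

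**Nested blocks.** Take a complete $n$-ary tree with root $o$ at level $L$ and leaves at level 0. The children of $u$ are $u0,\dots,u(n-1)$. A node $u$ at level $j\ge1$ has its own keys $z^u_i$ and corresponding functions $U_u,V_u,\phi^u_i$, all evaluated at a block $\xi_j$. Nodes at the same level share this block.

Let $\beta(x)=S(3-6|x|)$, and define the *gates* $\beta_{u,i}=\beta(U_u-i)$ for $0\le i\le n$. Since $\beta$ is 1 on $[-1/3,1/3]$ and vanishes outside $(-1/2,1/2)$, at most one gate of a node is nonzero. Set
$$b=\|\beta'\|_\infty,\qquad A_j=(8bC_0n)^j,\qquad \lambda=n^{-40}/4.$$
At a leaf $v$, put $h_v=0$ and $\beta_{v,n}=1$. For $u$ at level $j\ge1$, define
$$h_u=A_jV_u+\sum_{i=0}^{n-1}\beta_{u,i}\big(h_{ui}+\lambda A_j\,\beta_{ui,n}\,\phi^u_{i+1}\big),\qquad F=h_o-\sum_{j=1}^LA_jQ(\xi_j).\tag{2}$$
The terms with coefficient $\lambda$ are the hints.

**Lemma 7.**

*(a) $|h_o|\le2C_0nA_L$ and $F\le A_L(U_o+1/2)$. Moreover, $F=nA_L$ when $\xi_L=(n,z_n^o,z_n^o)$ and the other blocks are zero.*

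*(b) At every point, either $F\ge(n-1)A_L$, or $\|\nabla_{\xi_j}F\|\ge n^{-42}A_j$ for some $j$.*

Lemmas 6 and 7 are proved in Appendices D and E.

### 5.3 Final Result

**Theorem 4.** *Consider the instances satisfying (1) and Assumptions 1 and 2 with*
$$G=B=\kappa=1,\qquad H=3,\qquad \theta_0=0,\qquad J^\star=\sup_\theta J(\theta),\qquad \Delta=\epsilon.$$
*Suppose a quantum algorithm returns $\hat\theta$ with $J^\star-J(\hat\theta)\le\Delta+\epsilon$, with probability $2/3$, on every such instance of dimension $d$.*

*(a) For every $p\ge1$ and $d\ge1$, it makes $\Omega(1/\epsilon)$ queries as $\epsilon\to0$.*

*(b) For every $p\in[1,2]$ and $\delta\in(0,1)$, there are $d_0=O(\delta^{-2})$ and $\epsilon_0>0$ such that, if $d\ge d_0$ and $\epsilon<\epsilon_0$, it makes at least $\epsilon^{-3/(2p-1)+\delta}$ queries.*

The proof (Appendix F) realizes a rescaling of $F$, up to a negligible error, as an expected return. Finer levels use rarer and longer episodes. Each of the $n^L$ finest hints can be read only by following its own long episode.

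## 6 Conclusion

The quantum speedup for policy gradient depends on the tail of the episode length. For returns in $[0,1]$ and bounded Lipschitz scores, one moment suffices for $\tilde O(1/\epsilon)$ value estimation. The sharp threshold for that rate is $3/2$ moments for gradient estimation, and two moments for gradient-dominated optimization in all fixed dimensions. The optimization exponent for $p<2$ remains open in small dimension, and under compatible function approximation.

## A Proof of Lemma 2

Given the past, each score has mean zero and norm at most $G$. Martingale orthogonality and Fatou's lemma give $\mathbb E_\theta\|\Psi_\theta\|^2\le G^2\,\mathbb E_\theta T\le G^2H$.

On $E_j$, the vector $\Psi_\theta$ is the value of the stopped martingale at time $t=t_{j+1}$. Its norm exceeds $u$ with probability at most $2e^{-u^2/(2G^2t)}$ (Pinelis, 1994). Integrating the minimum of this bound and $9^{-j}$ gives
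$$\mathbb E_\theta[\|\Psi_\theta\|^l\mathbf 1_{E_j}]=O\big(9^{-j}((j+1)t_{j+1})^{l/2}\big),\qquad l=2,4.\tag{3}$$
This proves (b) for $R\Psi_\theta$. The case of $R$ is immediate.

The function $\mathbb E_\theta[R\mathbf 1_{E_j}]$ is a finite sum, with gradient $\mathbb E_\theta[R\Psi_\theta\mathbf 1_{E_j}]$. By Cauchy–Schwarz, this gradient has norm $O(9^{-j}\sqrt{(j+1)t_{j+1}})$. These bounds are summable uniformly in $\theta$, so $\nabla J=\mathbb E_\theta[R\Psi_\theta]$.

Relative to the mixture, the laws of $\theta'$ and $\theta$ have densities $1+\tanh(\mathcal L/2)$ and $1-\tanh(\mathcal L/2)$. This gives the identity for $RZ$.

Put $v=\|\theta'-\theta\|$, $a=BTv$ and $Y=\min\{\|\Psi_\theta\|,\|\Psi_{\theta'}\|\}$. Assumption 1 gives $|\mathcal L|\le v(Y+a)$ and $\|Z\|\le2a+2Y|\tanh(\mathcal L/2)|$. If $Y\le a$, then $\|Z\|\le4a$. Otherwise $|\tanh(\mathcal L/2)|\le vY$. In both cases,
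$$\|Z\|\le v(4BT+2Y^2).$$
Taking expectations under each component of the mixture proves that $\nabla J$ is $\Lambda$-Lipschitz. Squaring and applying (3) proves (b) for $RZ$. ∎

## B Proofs of Lemma 4 and Theorem 1

**Proof of Lemma 4.** Cauchy–Schwarz gives $\|\mathbb EX\|\le9^{-j}\sigma$. If $\eta\ge9^{-j}\sigma$, return zero without a query. Otherwise let $c=1/(2j+2)$.

*Amplification.* Let $\mathcal A_0$ prepare the initial state, the policy coin if needed, and a mode register. The mode is *real* with probability $c$, *dummy* with probability $c9^{-j}$, and *off* otherwise.

For $1\le i\le j$, let $\mathcal B_i$ apply $\mathcal A_{i-1}$ and then extend the trajectory from time $t_{i-1}$ to time $t_i$ in fresh registers. Write $|b_i\rangle=\mathcal B_i|0\rangle$. Let $\Pi_i$ project onto the branches that are dummy, or are real with $s_{t_i}\ne\bot$. Define
$$\mathcal A_i=(2|b_i\rangle\langle b_i|-I)(I-2\Pi_i)\mathcal B_i.$$
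This uses three calls to $\mathcal B_i$ or its inverse. With $\alpha_i=\|\Pi_i|b_i\rangle\|^2$, we have $\Pi_i\mathcal A_i|0\rangle=(3-4\alpha_i)\Pi_i|b_i\rangle$.

The survival events are nested. Hence every branch surviving stage $i$ has its original amplitude multiplied by $\lambda_i=\prod_{l\le i}(3-4\alpha_l)$. Since $|\lambda_{i-1}|\le3^{i-1}$,
$$\alpha_i\le9^{i-1}\cdot2c\,9^{-i}=\frac1{9(j+1)}.$$
It follows that $9^j\ge\lambda_j^2\ge9^j(1-8/27)\ge9^j/2$.

The query costs satisfy $C_i\le3(C_{i-1}+t_i)$. Since $p\le2$, we have $3^{j-i}t_i=O(t_{j+1})$. Thus $C_j=O((j+1)t_{j+1})$.

*Estimation.* After $\mathcal A_j$, extend the trajectory to time $t_{j+1}$. Define $Y\in\mathbb R^{d+1}$ to be $(X/\sigma,0)$ in real mode, $(0,1)$ in dummy mode, and zero otherwise. Then
$$\mathbb EY=w\,(9^j\,\mathbb EX/\sigma,\ 1),\qquad w=c\lambda_j^29^{-j}\in[c/2,c],\qquad \mathbb E\|Y\|^2\le2c\le1.$$
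Apply Lemma 1 with $\zeta=c9^j\eta/(8\sigma)\le c/8$. Divide the first $d$ estimated coordinates by the last, which is at least $c/4$. The target ratio has norm at most 1, so the error is at most $8\zeta/c=9^j\eta/\sigma$. Multiplying by $9^{-j}\sigma$ gives error $\eta$. The cost is $\tilde O(\sqrt d/\zeta)\cdot O((j+1)t_{j+1})$. ∎

**Proof of Theorem 1.** Keep the bands $j<j_*$, and estimate each by Lemma 4 to error $\epsilon/(2j_*)$ with failure probability $\nu/j_*$. Note that $9^{-j}=O(t_{j+1}^{-p})$.

For (a), take the least $j_*$ with $9^{-j_*}\le\epsilon/2$. Each band costs $\tilde O(t_{j+1}^{1-p}/\epsilon)=\tilde O(1/\epsilon)$.

For (b) and (c), take the least $j_*\ge1$ with $\sum_{j\ge j_*}9^{-j}\sigma_j\le\epsilon/4$, using the values $\sigma_j$ for $R\Psi_\theta$. The discarded bands change each gradient by at most $\epsilon/4$, and $t_{j_*}=\tilde O(\epsilon^{-2/(2p-1)})$. By Lemmas 2 and 4, the respective costs are
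$$\tilde O\big(\sqrt d\,\epsilon^{-1}\max\{1,t_{j_*}^{3/2-p}\}\big),\qquad \tilde O\big(\sqrt d\,\|\theta'-\theta\|\,\epsilon^{-1}t_{j_*}^{2-p}\big).$$
Substituting for $t_{j_*}$ gives the stated exponents. ∎

## C Proofs of Lemma 5 and Theorem 3

**Proof of Lemma 5.** Extend $\mathcal U_P$ so that, controlled on $(s,a)$, it applies a unitary depending only on the row $P(\cdot|s,a)$. By hypothesis, there is a kernel $P^{(i)}$, determined by $y_1,\dots,y_i$, that agrees with $P_y$ at all states hitting none of $y_i,\dots,y_M$.

Defer all measurements, and consider the modified run whose $i$-th query uses $P^{(i)}$. Its state before that query depends only on $y_1,\dots,y_{i-1}$. Its expected squared amplitude on states hitting one of $y_i,\dots,y_M$ is therefore at most $M\varsigma$. Replacing this query by the true one changes the state by at most $2\sqrt{M\varsigma}$ in expected norm.

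By telescoping, the final states of the true and modified runs differ by at most $2q\sqrt{M\varsigma}$ in expected norm. This bounds the total variation distance. The modified final state depends only on $y_1,\dots,y_q$. ∎

**Proof of Theorem 3.** *Short episodes.* Let $z=\pm1$ be unknown. Sample one action $a$, then move to win with probability $1/2+5\epsilon za$ and to $\bot$ otherwise. Then
$$J(\theta)=\tfrac12+\tfrac52\epsilon z\sin\theta.\tag{4}$$
Estimating $J(\pi/2)$ or $J'(0)$ to error $\epsilon$ reveals $z$. The two oracles can be chosen to differ by rotations of angle $O(\epsilon)$, so distinguishing them takes $\Omega(1/\epsilon)$ queries.

*Long episodes.* A *corridor* of length $t$ has independent uniform passwords $y_1,\dots,y_t$ from a large finite set. Its states have the form $(\text{data},i,y)$, and such a state hits $y_i$ if $y=y_i$. A wrong password leads to $\bot$. A correct password leads to $(\text{data},i+1,y_{i+1})$ if $i<t$, and to a specified exit transition if $i=t$.

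Let $t$ be odd. With probability $\varrho=(2t+2)^{-p}$, sample $t$ actions, record their majority, and enter a corridor at $(\text{majority},1,y_1)$. Its exit leads to win if the majority equals a uniform secret sign $z$, and to $\bot$ otherwise. With the remaining probability, sample one action and stop. Then $\mathbb ET^p\le2$, and
$$zJ'(0)=\frac\varrho4\,\mathbb E\Big|\sum_{i=1}^ta_i\Big|\ge\frac{\varrho\sqrt t}8,$$
where the $a_i$ are independent uniform signs.

Choose odd $t=\Theta(\epsilon^{-2/(2p-1)})$ so that the right side exceeds $\epsilon$. Lemma 5 applies to $(y_1,\dots,y_t,z)$, with no state hitting $z$. For a large enough password set, $t$ queries cannot determine $z$ with probability $2/3$.

In both examples, $\mathbb E_0\Psi_0^2$ is a quarter of the expected number of sampled actions. It is known and lies in $[1/4,1/2]$, so an estimate of the natural gradient also reveals $z$. ∎

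## D Proof of Lemma 6

Note that $W$ is nondecreasing, is $O(n)$, and equals $\tau+\tau^2/n$ on $[-1,n+1]$. Also $0\le\Gamma\le1$.

**(a)** The formulas for $\Gamma$ agree to all orders at integer $\tau$. The function $u-\omega(u)$ is bounded on $[0,\infty)$ and constant for $u\ge5$. Each derivative of $\chi_i$ contributes a factor $O(n)$. These facts give the bounds.

**(b)** We always have $U\le\max\{\tau,0\}$, and $U\le0$ where $\Gamma=0$. If $\chi_i=\dots=\chi_{n+1}=0$, then $\Gamma=0$ for $\tau\ge i-3/4$, so $U\le i-3/4$. The case $i=n+1$ gives the global bound. Each $\phi_l$ is multiplied by $\chi_{l+1}$, so the keys $z_i,\dots,z_n$ drop out of the formula.

**(c)** Put $\mu=n^{-8}$, and suppose $\|\nabla U\|\le\mu^5$. We have $\partial_\tau U\ge2/n$ for $\tau\le0$ and $\partial_\tau U\le-2$ for $\tau\ge n+1$. So $\tau\in[i,i+1]$ for some $0\le i\le n$.

We use two properties of the step:
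$$8S(1-S)\le S'\le O\big(\sqrt{\min\{S,1-S\}}\big).$$
The first follows by differentiation. The second holds because $S$ and $1-S$ are nonnegative with bounded second derivatives.

Move $x_i$ toward $z_i$, or $x_{i+1}$ toward $z_{i+1}$, at unit speed, taking $z_0=z_{n+1}=0$. Every term of $U$ has a nonnegative derivative in these directions, so each such derivative is at most $\mu^5$.

The term $-\omega(\|x\|^2)$ contributes at least $\omega'(\|x\|^2)$. Hence $\|x^0\|^2,\|x^1\|^2<5$, and both distances to the keys are below 4. Both $\omega$ terms are at most $\mu^5$, since $\omega\le\omega'$ on $[0,5]$. The remaining terms give
$$W(1-w)\chi_i(1-\chi_i)\le\mu^5,\qquad Ww^2\chi_{i+1}(1-\chi_{i+1})\le\mu^5,\tag{5}$$
$$Ww(1-w)\chi_{i+1}\|x_i-z_i\|=O(\mu^5)\qquad(i\ge1).\tag{6}$$
We compare these with
$$\partial_\tau U=-2\tau/n+(1+2\tau/n)\Gamma+Ww'\,\partial_w\Gamma.\tag{7}$$

Suppose first that $w\le\mu$ or $w\ge1-\mu$. The last term of (7) is then $O(n^{-3})$. If $i=0$ and $w\le\mu$, then $\Gamma=1-O(\mu)$. In all other cases $W\ge\tau\ge1/8$, and (5) puts $\Gamma$ within $O(\mu)$ of 0 or 1. So (7) equals either $1+O(n^{-3})$, or $-2\tau/n+O(n^{-3})$ with $\tau\ge1/8$. Both are impossible.

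Therefore $\mu<w<1-\mu$. This gives $i<\tau<i+1/4$ and $W\ge\tau=\Omega(\mu)$. By (5), each of $\chi_i,\chi_{i+1}$ is within $O(\mu^2)$ of 0 or 1. There are three cases.

1. If $\chi_{i+1}$ is near 1, then $\chi_i=1$ and $\phi_i=1-O(\mu)$, by (6) or because $i=0$. So (7) equals $1+O(n\mu)$, which is impossible.
2. If both are near 0, then $i\ge1$, and (7) equals $-2\tau/n+O(n\mu)$. This is also impossible.
3. Otherwise $\chi_i$ is near 1 and $\chi_{i+1}$ is near 0. Since $w'\ge32w(1-w)$,
$$\partial_\tau U\le-2\tau/n+(1-w)(4-32wW)+O(n\mu).$$

In the last case, $wW\ge1/8$ would force $\tau\ge1/16$ and give another contradiction. Hence $wW<1/8$, and $U=\tau-wW+O(n\mu)$ is within $1/3$ of $i$. If $i<n$, then $\chi_{i+1}<1$ implies $\|x_{i+1}-z_{i+1}\|\ge1/n$. The other two assertions were shown above. ∎

## E Proof of Lemma 7

**(a)** We show by induction that $|h_u|\le2C_0nA_j$ at level $j$. Each parenthesized factor in (2) has absolute value at most
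$$2C_0nA_{j-1}+\lambda A_j\le A_j/(2b)\le A_j/2.\tag{8}$$
At most one gate is nonzero, so $|h_u|\le C_0nA_j+A_j/2$, which completes the induction. The same estimate gives $F\le A_L(U_o+1/2)$. At the stated point, $U_o=n$ and all gates $\beta_{o,i}$ with $i<n$ vanish, so $F=nA_L$.

**(b)** First suppose $\beta_{o,n}=1$. Then $U_o\ge n-1/3$ and $F=A_LU_o-\sum_{j<L}A_jQ(\xi_j)$. If $Q(\xi_j)\le1$ for all $j<L$, then $F\ge(n-1)A_L$. Otherwise $\|\nabla Q\|^2\ge4Q/n$ gives the gradient bound.

Now suppose $\beta_{o,n}<1$. We descend the tree, keeping a node $u$ at level $j\ge1$ such that $\beta_{u,n}<1$ and all gates on the path to $u$ equal 1.

With the other blocks fixed, $F$ depends on $\xi_j$ only through $h_u-A_jQ$ and the parent's hint. That hint is a nonnegative multiple of $\beta_{u,n}$, which is nondecreasing in $U_u$ because $U_u\le n+1/4$. By (8),
$$\nabla_{\xi_j}F=a\nabla U_u+\lambda A_j\sum_{i<n}\beta_{u,i}\,\beta_{ui,n}\nabla\phi^u_{i+1},\qquad a\ge A_j/2.$$
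Each $\nabla\phi^u_{i+1}$ has norm at most 1. If $\|\nabla U_u\|>n^{-40}$, the norm of the gradient is therefore at least $n^{-40}A_j/4$.

Otherwise Lemma 6(c) gives an index $i$ with $\beta_{u,i}=1$, and necessarily $i<n$. If $\beta_{ui,n}=1$, move $x_{i+1}$ toward $z^u_{i+1}$. The derivative of $U_u$ is nonnegative, and that of $\phi^u_{i+1}$ is at least $2e^{-16}/n$. So the derivative of $F$ is at least $n^{-42}A_j$.

If $\beta_{ui,n}<1$, descend to $ui$. The descent stops by level 1, because $\beta_{v,n}=1$ at every leaf. ∎

## F Proof of Theorem 4

Unused coordinates may be added to any instance, so it suffices to treat one dimension in each part.

For (a), use (4). On the superlevel set, $z\sin\theta\ge0$, so $1-z\sin\theta\le|\cos\theta|$. Thus Assumption 2 holds. An output with gap at most $2\epsilon$ satisfies $z\sin\hat\theta>0$ and reveals $z$.

For (b), put $L=\lceil600/\delta\rceil$ and
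$$k=9L+300,\qquad d=L(2k+1),\qquad D=2L+50,$$
$$\ell_0=n^{-L-44},\qquad \ell_j=\ell_0\,n^{j/(2p)},\qquad \alpha=n^{-18}\ell_0^{2p}.$$
Let $N_0=1$ and $N_j=\lceil n^8/\ell_j^2\rceil$ for $1\le j\le L$. Draw all keys independently and uniformly from the unit ball. Regard $F$ as a function of
$$m=(\ell_1\xi_1,\dots,\ell_L\xi_L)\in\mathbb R^d.$$

**1. Decomposition by level.** For a node $u$, let $\Theta_u$ be the product of the gates on the path to $u$, with $\Theta_o=1$. At each level, at most one $\Theta_u$ is nonzero. Expanding (2) gives $F=\sum_{j=0}^Lf_j$, where $f_0=-\sum_jA_jQ(\xi_j)$ and
$$f_j=A_j\sum_{u\text{ at level }j}\Theta_u\Big(V_u+\lambda\sum_{i<n}\beta_{u,i}\,\beta_{ui,n}\,\phi^u_{i+1}\Big),\qquad j\ge1.$$
Write $f_1=f_1^\circ+\sum_vf^v$, where $f^v=\lambda A_1\Theta_v\phi^u_{i+1}$ is the hint of the leaf $v=ui$.

On the support of a gate, $Q=V_u-U_u=O(n)$. By Lemma 6(a), the gate's derivatives of order $l$ in its block are $O(n^{2l})$. For $j\ge1$, the function $f_j$ involves only blocks of index at least $j-1$, and $\ell_{j-1}\ge\ell_j/n$. Its derivatives of order $l\ge0$ in $m$ are therefore
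$$O\big(n^{j+1}(n^3/\ell_j)^l\big).\tag{9}$$

**2. Estimating $F$ from actions.** Let $\hat m_N$ be the vector of empirical means from $N$ samples of each coordinate. Expanding moments shows that, for any polynomial $g$ of degree at most $D$, $\mathbb Eg(\hat m_N)$ is a polynomial in $1/N$ of degree less than $D$, with constant term $g(m)$.

Let $c_l=\prod_{l'\ne l}l/(l-l')$, with $l,l'\in\{1,\dots,D\}$. By Lagrange extrapolation, the operator
$$(\mathcal R_Ng)(m)=\sum_{l=1}^Dc_l\,\mathbb Eg(\hat m_{lN})$$
reproduces these polynomials. Put $\tilde F=\sum_j\mathcal R_{N_j}f_j$. The quadratic $f_0$ is reproduced exactly.

For $j\ge1$, fix $m\in[-1/2,1/2]^d$ and subtract from $f_j$ its Taylor polynomial of degree $D-1$ at $m$. We have $\mathbb E\|\hat m_N-m\|^{2D}=O(N^{-D})$. By (9), the remainder at $\hat m_{lN_j}$ has root mean square $O(n^{L+1-D})$.

The score of the sample with respect to $m$ has root mean square $O(\sqrt{N_j})=O(n^{L+48})$. By Cauchy–Schwarz, the gradient of the expected remainder at $m$ is $O(n^{2L+49-D})=O(1/n)$. For large $n$, therefore,
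$$|\tilde F-F|\le1,\qquad \|\nabla\tilde F-\nabla F\|\le1\qquad\text{on }[-1/2,1/2]^d.\tag{10}$$

**3. The MDP.** For $0\le j\le L$ and $1\le l\le D$, the initial distribution selects branch $(j,l)$ with probability $q_j=cN_j^{-p}$. Here $c>0$ is a small constant depending only on $L$. With the remaining probability, the episode moves directly to win or $\bot$, each with probability $1/2$.

Branch $(j,l)$ samples each coordinate $lN_j$ times, keeping the step count and running sums in the state. It ends in a state recording $(j,l,\hat m)$. To *pay $f$* means to move to win with probability
$$\tfrac12+\alpha c_lf(\hat m)/q_j,$$
and to $\bot$ otherwise. The branch finishes as follows.

- If $j\ne1$, pay $f_j$.
- If $j=1$ and $\Theta_v(\hat m)=0$ for every leaf $v$, pay $f_1^\circ$.
- If $j=1$ and $\Theta_v(\hat m)>0$, enter a corridor belonging to $v$, as in Appendix C, with data $(v,l,\hat m)$. It has length $N_1$ and its own passwords from a set of size $n^k$. Its exit pays $f_1^\circ+f^v$.

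These are valid probabilities for large $n$. For $j\ge1$, the paid function is $O(n^{j+1})$ and $N_j^p\le4n^{16-j}\ell_0^{-2p}$, so the deviation from $1/2$ is $O(1/n)$. For $j=0$, on $[-1,1]^d$ we have
$$\alpha|f_0|=O\big(n^{-18}\ell_0^{2p-2}n^{L(1-1/p)}\big)=O(n^{-18}).$$

Branch $(j,l)$ has length $O(N_j)$ under every policy. Hence $\mathbb ET^p\le2^p+O(c)\le3^p$ for small $c$. Along an actual episode the paid value is always $f_j(\hat m)$, so
$$J(\theta)=\tfrac12+\alpha\tilde F(m),\qquad m_i=\tfrac12\sin\theta_i.$$

**4. Gradient domination.** Suppose that
$$3\alpha A_L\le\epsilon\le\alpha nA_L/5.\tag{11}$$
Lemmas 6(b) and 7(a), together with (10), give
$$nA_L-1\le\sup_{[-1/2,1/2]^d}\tilde F\le(n+3/4)A_L+1.$$
The point in Lemma 7(a) lies in this cube because $n\ell_L=o(1)$.

Let $J(\theta)\ge J(0)$. Then $F(m)\ge F(0)-2\ge-2C_0nA_L-2$. Consequently $J^\star-J(\theta)=O(\alpha n^{L+1})$, and
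$$\sum_jA_jQ(\xi_j)=h_o-F=O(n^{L+1}).$$
Since $\ell_j^2\le\ell_0^2A_j$ and $\|\xi_j\|^2\le nQ(\xi_j)$, we get $\|m\|=o(1)$. In particular, $|dm_i/d\theta_i|\ge1/4$ for every $i$.

Now apply Lemma 7(b). In its first case, $J^\star-J(\theta)\le3\alpha A_L\le\epsilon$. In its second case,
$$\|\nabla_mF\|\ge n^{-42}A_j/\ell_j\ge n^{-42}/\ell_0=n^{L+2}.$$
By (10), $\|\nabla J(\theta)\|\ge\alpha(n^{L+2}-1)/4\ge J^\star-J(\theta)$. So Assumption 2 holds with $\kappa=1$ and $\Delta=\epsilon$, for every choice of the secrets.

**5. Ordering the secrets.** The list of a leaf consists of its passwords in order. The list of an internal node $u$ is
$$\mathrm{list}(u0),\ z_1^u,\ \mathrm{list}(u1),\ z_2^u,\ \dots,\ \mathrm{list}(u(n-1)),\ z_n^u.$$
Let $y_1,\dots,y_M$ be the root's list, so that $M\le2n^{3L+96}$. A state recording $\hat m$, including a corridor state, hits a key if the corresponding block of $\hat m$ does. Passwords are hit as in Appendix C. Every hit has probability at most $\varsigma=(2/n)^k$.

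We verify the hypothesis of Lemma 5. Suppose a state hits no secret of index at least $t$. By Lemma 6(b), all values $U_u$, $V_u$ and all gates at this state can be computed from $y_1,\dots,y_{t-1}$. So can the outcome of a password check. Secrets enter its rows in only four other ways.

1. At level at least 2, the hint involving $z^u_{i+1}$ is multiplied by $\beta_{ui,n}$. This factor vanishes unless the state hits $z_n^{ui}$, the immediately preceding secret.
2. At level 1, the hint involving $z^u_{i+1}$ is used only at the exit of the corridor of $ui$. This requires hitting its last password, again the immediately preceding secret.
3. A password other than the first in its corridor appears only if the preceding password is hit.
4. The first password of a leaf $v$ appears only if $\Theta_v>0$. For the leftmost leaf, this password is $y_1$. Otherwise, let $u$ be the last node at which the path to $v$ takes a child $i\ge1$. The password immediately follows $z_i^u$. Since $\beta_{u,i}>0$, Lemma 6(b) shows that one of $z_i^u,\dots,z_n^u$ is hit. Hence $z_i^u$ has index below $t$.

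In every case the secret used has index at most $t$, as required.

**6. Counting queries.** The keys $z^o_{n/2},\dots,z^o_n$ have indices greater than $n^LN_1/2\ge n^{3L}$. By Lemma 5, after at most $n^{3L}$ queries, the top block of the output hits one of them with probability at most
$$n\varsigma+2M\sqrt{M\varsigma}=o(1).$$
If it hits none, Lemmas 6(b) and 7(a) give $F\le nA_L/2$. Its gap is then at least $\alpha(nA_L/2-2)>2\epsilon$. A successful algorithm therefore needs more than $n^{3L}$ queries.

Finally, $\alpha A_L=(8bC_0)^Ln^{-E}$, where
$$E=(2p-1)L+88p+18\le(2p-1)L+194.$$
The intervals (11) overlap for consecutive large even $n$, so they cover all sufficiently small $\epsilon$. Within such an interval, $n\ge\epsilon^{-1/E}$. Since $3L/E\ge3/(2p-1)-582/L$, we conclude that
$$n^{3L}\ge\epsilon^{-3L/E}\ge\epsilon^{-3/(2p-1)+\delta}.\qquad∎$$
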